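\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Worst-Case Cost of Binning at an Out-of-Band Relay in the One-Way and Two-Way Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much rate is lost when a relay reduces its observation to a short index, as it does in Wyner-Ziv binning. We consider discrete memoryless channels with an out-of-band relay whose signal reaches the users through independent noises. The only restriction on the code is its relay rate, the exponent of the number of sequences that the relay can send. In the one-way channel, a relay rate equal to the downlink capacity is enough, by a known simulation argument. In the two-way channel, let the relay rate be the larger downlink capacity plus a fraction $\theta$ of the raw bit rate of the relay's observation. Then a fraction $(1+\theta)/2$ of the capacity region is always achievable. Our main result is that this guarantee cannot be improved: we construct channels that come arbitrarily close to it for all $\theta$ at once. On these channels, symbol-by-symbol forwarding achieves a rectangular capacity region, while every code whose relay rate is at most a prescribed multiple of the downlink capacities is essentially confined to time sharing. So are compress-forward without binning, noisy network coding and their multi-letter extensions. For $K$ users who send messages around a ring, the worst-case fraction is $\theta+(1-\theta)/K$.
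\end{abstract}

\section{Introduction}\label{sec:intro}
In the compress-forward scheme of Cover and El Gamal \cite{cover}, a relay shortens its observation twice. It first quantizes the observation, and then applies Wyner-Ziv binning \cite{wz} to obtain an index that fits through its link to the receiver. Rankov and Wittneben \cite{rankov} carry this scheme over to the two-way relay channel (TWRC), where the bin index has to fit through the weaker of two links. In \cite{zhongvu}, Zhong and Vu omit the binning step and decode the message and the quantization index together. They find that this leaves the one-way rate unchanged but can enlarge the two-way region; see also \cite{zhonghaijavu,kramerhou}. The mechanism goes back to Tuncel \cite{tuncel}, and G\"und\"uz, Tuncel and Nayak use it for the TWRC without direct links \cite{gtn}.

Several schemes go further. Noisy network coding \cite{nnc} removes the constraint on the quantizer that remains in \cite{zhongvu}. Layered schemes give the two users descriptions of different quality \cite{gtn,layered}. Hybrid coding \cite{hybrid} lets the relay's input depend on its unquantized observation, and can outperform noisy network coding in the Gaussian TWRC. These results compare one achievable region with another, so they do not exclude that a better quantizer, binning map or decoder would recover the difference. In broadcasting, joint or uncoded transmission is known to beat every separation-based scheme \cite{tuncel,gastpar}. That comparison, however, also restricts the receivers, which must decode bits from the channel before using them. We are not aware of an earlier converse for the TWRC that restricts only the size of the relay's codebook.

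Motivated by the question in \cite{zhongvu} about the role of binning, we prove such a converse. We say that a code has relay rate $B$ if the relay can send $2^{nB}$ different sequences. Everything else is free, and the users may adapt their inputs to what they receive. We take the relay to be out of band, with independent noises on its links to the users. For this class we determine the worst-case loss. With a relay rate equal to the largest downlink capacity, there is no loss in the one-way channel and a loss of at most a factor of two in the two-way channel. For any $L$, there are two-way channels on which the loss stays arbitrarily close to two even at $L$ times that relay rate. On these channels the gain over time sharing grows only linearly in the fraction of its observation that the relay keeps. To approach the corner of the capacity region, the relay must keep almost all of its observation, although the downlinks carry a negligible part of it. With $K$ users, the factor two becomes $K$.

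The achievability results follow from channel simulation \cite{bsst,bdhsw}, used as in the network equivalence theory of Koetter, Effros and M\'edard \cite{kem}. The new parts are the channel construction and its converse. As in the modulo-sum relay channel of Aleksic, Razaghi and Yu \cite{aleksic}, our relay observes only the disturbance on the direct links.

Section \ref{sec:model} gives the channel models and defines the relay rate. Section \ref{sec:oneway} treats the one-way relay channel. Section \ref{sec:twoway} contains the main result and the comparison with earlier schemes, and Section \ref{sec:con} concludes.

\section{Channel Models}\label{sec:model}
All alphabets are finite and all logarithms are to base 2.

\subsection{Discrete Memoryless TWRC Model}
User $i\in\{1,2\}$ has input $X_i$ and output $Y_i$, and the relay has input $X_r$ and output $Y_r$. We say that the relay is \emph{out of band} if $Y_i=(V_i,D_i)$ and the channel law is
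\[
p(v_1,v_2,y_r|x_1,x_2)\,p(d_1|x_r)\,p(d_2|x_r).
\]
Thus both users hear the same relay signal, through independent noises and without interference. We call $p(d_i|x_r)$ downlink $i$ and denote its capacity by $C_i$.

Codes are defined as in \cite{zhongvu}. The messages $M_i\in[1:2^{nR_i}]$ are independent and uniform. At time $t\in[1:n]$, user $i$ sends a function of $(M_i,Y_i^{t-1})$ and the relay sends a function of $Y_r^{t-1}$. Each user estimates the other's message from its own message and outputs. We write $P_e$ for the probability that some estimate is wrong.

\subsection{One-Way and Multi-Way Models}
The one-way relay channel is the special case in which user 1 has no output and user 2 has no input or message. The $K$-user relay channel with an out-of-band relay has the law
\begin{equation}\label{eq:model}
p(v_1,\ldots,v_K,y_r|x_1,\ldots,x_K)\prod_{i=1}^K p(d_i|x_r),
\end{equation}
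and user $i$ sends $M_i$ to user $i+1$, where user $K+1$ means user 1. For $K=2$ this is the TWRC above. We write
\[
C_{\max}=\max_i C_i,\qquad H_r=\log|\mathcal{Y}_r|.
\]

\subsection{Relay Rate}
The \emph{relay rate} of a code is $\frac1n\log$ of the number of sequences $x_r^n$ that its relay can send. If the relay's transmission is determined by bin indices of total rate $B$, then the relay rate is at most $B$, however the indices are computed, encoded and decoded. The definition does not distinguish between binning and coarse quantization.

Let $\cC(B)$ be the set of nonnegative rate tuples $(R_i)$ such that, for every $\delta>0$ and all large $n$, there is a code with rates at least $R_i-\delta$, relay rate at most $B+\delta$ and $P_e\le\delta$. The capacity region $\cC$ is defined in the same way without the condition on the relay rate. Since $x_r^n$ is a function of $y_r^n$, we have $\cC(H_r)=\cC$. Time sharing gives
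\begin{equation}\label{eq:ts}
\theta\,\cC+(1-\theta)\,\cC(C_{\max})\subseteq\cC(\theta H_r+C_{\max}),\qquad 0\le\theta\le1.
\end{equation}

\section{One-Way Relay Channel}\label{sec:oneway}
A relay that serves one receiver can simulate its downlink and send the result as a digital message. This is the argument of \cite{kem}. We include it in order to keep track of the relay rate, and state it for several downlinks for later use.

\begin{thm}\label{thm:sim}
Consider a channel of the form (\ref{eq:model}) in which at most $J$ downlinks have positive capacity, where $J\ge1$. Then
\[
\tfrac1J\,\cC\subseteq\cC(C_{\max}).
\]
In particular, the capacity of a one-way relay channel with an out-of-band relay is achieved with a relay rate equal to the downlink capacity.
\end{thm}

\begin{proof}
We use the reverse Shannon theorem \cite{bsst}, \cite[Theorem 1(b)]{bdhsw}. It states that if a discrete memoryless channel has capacity less than $C'$, then $m$ uses of it can be simulated with shared randomness and an index of $mC'$ bits. The total variation error tends to zero as $m\to\infty$, uniformly over input sequences.

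\subsubsection*{Codebook generation}
Fix $(R_i)\in\cC$ and $\delta>0$. Take an inner code of length $n\ge1/\delta$ with rates at least $R_i-\delta$ and $P_e\le\delta$. For each downlink with $C_i>0$, take a simulation code for $m$ uses with an index of $m(1+\delta)C_i$ bits. Take also a channel code of length $m'=\lceil m(1+2\delta)\rceil$ that carries this index over the downlink with vanishing maximal error probability.

\subsubsection*{Encoding}
We run $m$ copies of the inner code in $n$ blocks of $Jm'$ symbols. In the first $m$ symbols of block $t$, the users send the $t$-th symbols of the $m$ copies. The outputs $V_i$ and $Y_r$ in the rest of the block are ignored. The relay computes its $t$-th symbols for the $m$ copies from the earlier blocks. It applies each simulation encoder to them, with fresh independent randomness, and sends the resulting channel codewords one after another.

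\subsubsection*{Decoding}
At the end of block $t$, each user decodes its index and generates its $m$ simulated downlink outputs. A user with $C_i=0$ generates them on its own. After block $n$, the users apply the inner decoders.

\subsubsection*{Error analysis}
The downlink noises are independent and $n$ is fixed. Hence, as $m\to\infty$, this system is within vanishing total variation distance of $m$ independent runs of the inner code, whatever the inner messages are. By Fano's inequality, the mutual information between a uniform inner message of user $i$ and its estimate is at least $(1-\delta)n(R_i-\delta)-1$. Let each user select its $m$ inner messages by an independent random outer code with i.i.d.\ uniform symbols. Averaged over the other users' codes, each outer code sees a memoryless channel. The channel coding theorem then shows that all rates below
\[
\frac{(1-\delta)(R_i-\delta)-\delta}{J(1+2\delta)}
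\]
are achieved. We fix a good realization of all the randomness in the code. The relay rate is at most $\sum_i m(1+\delta)C_i/(Jm')\le C_{\max}$. Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Two-Way and Multi-Way Relay Channels}\label{sec:twoway}
With several receivers, the scheme of Theorem \ref{thm:sim} serves them in turn. This looks wasteful, because the gain found in \cite{zhongvu} comes from serving both users with one codeword. In this section we show that in the worst case nothing better is possible. The proofs are the same for every $K\ge2$, and the reader may take $K=2$ throughout.

\subsection{Achievable Rate Region with a Limited Relay Rate}
\begin{thm}\label{thm:inner}
For every $K$-user channel of the form (\ref{eq:model}) and every $\theta\in[0,1]$,
\[
\Big(\theta+\frac{1-\theta}{K}\Big)\,\cC\subseteq\cC(\theta H_r+C_{\max}).
\]
For the TWRC with an out-of-band relay, the fraction is $(1+\theta)/2$.
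\end{thm}

\begin{proof}
Combine (\ref{eq:ts}) with Theorem \ref{thm:sim} for $J=K$.
\end{proof}

\subsection{A Channel on Which the Region Is Tight}
\begin{thm}\label{thm:main}
Let $K\ge2$ and $0<\epsilon<1$. Put $k=\lceil 9K/\epsilon\rceil$ and $d_i=k^{i-1}$. There is a $K$-user channel of the form (\ref{eq:model}) with the following properties.
\begin{enumerate}
\item[(i)] $C_1+\cdots+C_K\le\epsilon H_r$.
\item[(ii)] $\cC=[0,d_1]\times\cdots\times[0,d_K]$, and this region is achieved by the relay map $X_{r,t+1}=Y_{r,t}$.
\item[(iii)] For every $\theta\in[0,1]$, the region $\cC(\theta H_r+C_{\max})$ contains all nonnegative tuples with
\[
\sum_{i=1}^K\Big(\frac{R_i}{d_i}-\theta\Big)^+\le1-\theta.
\]
\item[(iv)] For every $\theta\in[0,1]$, all tuples in $\cC(\theta H_r)$ satisfy
\[
\sum_{i=1}^K\Big(\frac{R_i}{d_i}-\theta\Big)^+\le1-\theta+\epsilon.
\]
\end{enumerate}
\end{thm}

For the TWRC, the capacity region is the rectangle $[0,1]\times[0,k]$, and (iv) gives
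\begin{equation}\label{eq:pentagon}
R_1+R_2/k\le1+\theta+\epsilon\qquad\text{on }\cC(\theta H_r).
\end{equation}
We construct the channel and prove (i)--(iii) here. Part (iv) is proved in Section \ref{sec:converse}.

\subsubsection{Parameters}
Put
\[
\alpha=\frac1k,\qquad N=k^K,\qquad \lambda=\frac{3\log N+2}{\alpha},\qquad \rho=\frac{2^{-\lambda}}{3}.
\]
Let $\sigma$ be the least multiple of $N$ with $\alpha\rho\sigma\ge N+2$, and let $\cS=[1:\sigma]$. We call the elements of $\cS$ seeds. The last parameter is a large integer $b>2\sigma$. Put $q=2^b$ and $\cU=[1:q^{N+1}]$. Throughout, the constants in $O(\cdot)$ depend only on $k$ and $K$. They do not depend on $b$, $n$, $\theta$ or the code.

We need one function on $\cU$ for each seed. The following lemma is the usual probabilistic construction of a condenser; see \cite{vadhan}.

\begin{lem}\label{lem:family}
For all large $b$, there are functions $h_s:\cU\to\F_2^b$, $s\in\cS$, with two properties.
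\begin{enumerate}
\item[(a)] If $U$ is uniform on $\cU$ and $I\subseteq\cS$ has $|I|\le N$, then $(h_s(U))_{s\in I}$ takes each value with probability at most $2q^{-|I|}$.
\item[(b)] Let $T\subseteq\cU$ be nonempty, and let $\cZ_s\subseteq\F_2^b$ satisfy $|\cZ_s|\le q^{-\alpha}\min\{|T|,q\}$ for each $s$. Then at most $\rho\sigma|T|$ pairs $(x,s)\in T\times\cS$ have $h_s(x)\in\cZ_s$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose all values $h_s(x)$ independently and uniformly. In (a), the number of points of $\cU$ that give a specified value is binomial with mean $q^{N+1-|I|}\ge q$. It exceeds twice its mean with probability at most $e^{-q/3}$. So (a) fails with probability at most $2^\sigma q^Ne^{-q/3}$.

In (b), there are at most $q^{(N+1)\tau}$ sets $T$ of size $\tau$. For large $b$, each $\cZ_s$ can be chosen in at most $(q+1)^{q^{-\alpha}\tau}\le2^\tau$ ways. For fixed sets, the $\sigma\tau$ events $h_s(x)\in\cZ_s$ are independent and have probability at most $q^{-\alpha}$. More than $\rho\sigma\tau$ of them occur with probability at most $2^{\sigma\tau}q^{-\alpha\rho\sigma\tau}\le2^{\sigma\tau}q^{-(N+2)\tau}$. So (b) fails with probability at most $\sum_{\tau\ge1}(4^\sigma/q)^\tau$. Both bounds tend to zero as $b\to\infty$.
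\end{proof}

\subsubsection{Channel construction}
The relay has input and output alphabet $\cU$. At time $t$ it observes $Y_{r,t}=U_t$, which is drawn uniformly from $\cU$ regardless of the inputs. We call $h_s(U_t)$, $s\in\cS$, the \emph{keys} at time $t$.

The link from user $i$ to user $i+1$ has \emph{degree} $d=d_i$. To describe it we drop the user indices. Split $\cS$ into $d$ groups $F_1,\ldots,F_d$ of equal size. The sender's input at time $t$ consists of $d$ bits $X_{t,1},\ldots,X_{t,d}$. The channel draws uniform vectors $G_{t,s}\in\F_2^b$ for $s\in\cS$, and uniform seeds $S_{t,j}\in F_j$ for $j\in[1:d]$. All draws, over all links and times, are independent. Define the mask bits
\[
W_{t,s}=\langle G_{t,s},h_s(U_t)\rangle\in\F_2.
\]
The receiver observes
\begin{align*}
V_t&=\big(G_{t,s},\;X_{t,j}\oplus W_{t,s}\big)_{j\in[1:d],\,s\in F_j},\\
D_t&=\big(S_{t,j},\;h_{S_{t,j}}(X_{r,t})\big)_{j\in[1:d]}.
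\end{align*}
This channel has the form (\ref{eq:model}). Any one key $h_s(U_t)$ with $s\in F_j$ lets the receiver read the bit $X_{t,j}$. We call the pair $(t,j)$ a \emph{slot}, and say that the pairs $(t,s)$ with $s\in F_j$ belong to it.

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (i)--(iii)]
The seeds are independent of the relay's input, so the downlink of a link of degree $d$ has capacity at most $db$. Since $H_r=(N+1)b$, we get $\sum_iC_i\le2k^{K-1}b\le2\alpha H_r\le\epsilon H_r$. This proves (i).

If $X_{r,t+1}=U_t$, then $D_{t+1}$ contains one key of time $t$ from each group. Every receiver therefore reads all of its sender's bits up to time $n-1$ without error. Conversely, in any code, a receiver's outputs are a function of its sender's $nd$ input bits and of channel randomness that is independent of the messages. Fano's inequality gives $R_i\le d_i$. This proves (ii).

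If all downlinks except that of user $i+1$ are deleted, forwarding still achieves $R_i=d_i$ with the other rates zero. By Theorem \ref{thm:sim} with $J=1$, this tuple lies in $\cC(C_{\max})$. By time sharing, $\cC(C_{\max})$ contains the simplex $\sum_iR_i/d_i\le1$. Now (iii) follows from (\ref{eq:ts}).
\end{proof}

\subsection{Converse}\label{sec:converse}
The converse has three steps. First, a receiver must essentially learn one whole key from its downlink for each bit that it decodes. Second, if the relay rate is limited, most of these keys come from a short list of candidates, so their positions say little about the seeds that the downlink drew. Third, the same downlink with any other seeds would then have carried these keys too, or at least would have carried no more new information. A receiver of higher degree sees many such copies of the weaker downlink. In each copy, it loses the share that was spent on the weaker receiver.

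Fix $\theta\in[0,1]$ and a code of length $n$ with relay rate at most $\theta H_r+1$. Then $X_r^n$ is a function of $U^n$, and
\begin{equation}\label{eq:relay}
H(X_r^n)\le n\theta(N+1)b+n.
\end{equation}
For an array $\mathbf{s}\in\cS^{n\times d}$, write $Z(\mathbf{s})=(h_{s_{t,j}}(X_{r,t}))_{t,j}$. The whole downlink output on a link of degree $d$ is $D=(S,Z(S))$, where the seed array $S$ is independent of $U^n$.

For $A\subseteq[1:n]\times\cS$, let $U_A$ be the list of keys $(h_s(U_t))_{(t,s)\in A}$. Any random set $A$ and any seed array have entropy $O(n)$. Suppose that a random set $A$, which may depend on $U^n$, has at most $N$ elements for each $t$. By Lemma \ref{lem:family}(a), $\Pr\{A=a,U_A=z\}\le2^nq^{-|a|}$, so $H(A,U_A)\ge b\,\E|A|-n$. Hence, for every random variable $\Phi$ that determines $A$,
\begin{equation}\label{eq:count}
H(U_A|\Phi)\ge b\,\E|A|-n-H(\Phi).
\end{equation}

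\subsubsection{Each decoded bit needs a key}
\begin{lem}\label{lem:unlock}
Consider a link of degree $d$ on which the code has rate $R$. There is a random set $A\subseteq[1:n]\times\cS$, with at most one element in each slot, such that
\[
\E|A|\ge(1-P_e)nR-1-\alpha nd\qquad\text{and}\qquad H(A,U_A|D)=O(n).
\]
\end{lem}

\begin{proof}
Order the slots $\ell=(t,j)$ by $t$ and then by $j$. Let $G_\ell$ and $W_\ell$ be the vectors and the mask bits that belong to slot $\ell$, and let $G$ and $W$ collect them over all slots of this link. Let $W^*_\ell$ be the first bit of $W_\ell$, and let $\Lambda_\ell$ list the sums of $W_\ell^*$ with each other bit of $W_\ell$. Put $V^*_\ell=X_{t,j}\oplus W^*_\ell$. The receiver's outputs are equivalent to $(D,G,\Lambda,V^*)$, and $(D,G,\Lambda)$ is independent of the tuple $M$ of all messages. By Fano's inequality,
\[
(1-P_e)nR-1\le I(M;V^*|D,G,\Lambda)\le\sum_\ell\big[1-H(V^*_\ell|M,D,G,\Lambda,V^*_{<\ell})\big].
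\]
Let $\Gamma_\ell$ consist of $M$, $D$, the sender's inputs up to and including time $t$, and all $(G_{\ell'},W_{\ell'})$ with $\ell'\ne\ell$. The triple $(\Gamma_\ell,G_\ell,\Lambda_\ell)$ determines $X_{t,j}$ and all the conditioning variables in the $\ell$-th term. Therefore
\begin{equation}\label{eq:fano}
(1-P_e)nR-1\le\sum_\ell\big[1-H(W^*_\ell|\Gamma_\ell,G_\ell,\Lambda_\ell)\big].
\end{equation}
The inputs up to time $t$ depend only on $M$ and on channel randomness from before time $t$. So $G_\ell$ is independent of $(\Gamma_\ell,U_t)$, even when the users are adaptive.

Let $c=\sigma+\log(2\sigma/\alpha)$. Call a pair $(t,s)$ in slot $\ell$ \emph{exposed} if the realized value of $h_s(U_t)$ has conditional probability at least $2^{-c}$ given $\Gamma_\ell$. Let $A$ contain the first exposed pair of each slot that has one. Let $\cE_\ell$ be the event that slot $\ell$ has none. This event is determined by $(\Gamma_\ell,U_t)$.

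We now use the collision argument of the leftover hash lemma \cite{ill}. Condition on a value of $\Gamma_\ell$ under which $\cE_\ell$ has probability $\pi>0$, and condition also on $\cE_\ell$. Then $G_\ell$ is still uniform and independent of $U_t$, and each of the $f=\sigma/d$ keys of the slot takes any given value with probability at most $2^{-c}/\pi$. Two independent draws of $U_t$ from this conditional law agree in some key of the slot with probability at most $f2^{-c}/\pi$. If they differ in every key, a common $G_\ell$ gives them the same $W_\ell$ with probability $2^{-f}$. Shannon entropy is at least collision entropy, so by Jensen's inequality the entropy of $W_\ell$ given $G_\ell$, under this conditioning, is at least
\[
-\log\big(2^{-f}+f2^{-c}/\pi\big)\ge f-2f2^{f-c}/\pi\ge f-\alpha/\pi.
\]
Since $W_\ell$ is equivalent to $(W_\ell^*,\Lambda_\ell)$ and $\Lambda_\ell$ has $f-1$ bits, the entropy of $W^*_\ell$ given $(G_\ell,\Lambda_\ell)$ is at least $1-\alpha/\pi$. Multiplying by $\pi$ and averaging over $\Gamma_\ell$ gives
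\[
H(W^*_\ell|\Gamma_\ell,G_\ell,\Lambda_\ell)\ge\Pr(\cE_\ell)-\alpha.
\]
As $\E|A|=\sum_\ell(1-\Pr(\cE_\ell))$, the first claim follows from (\ref{eq:fano}).

For the second claim, let $\Xi=(M,G,W,X^n)$, where $X^n$ is the sender's input. The pair $(D,\Xi)$ determines every $\Gamma_\ell$, so it confines each exposed key to a list of at most $2^c$ values. Thus $H(U_A|A,D,\Xi)\le cnd$. Also $I(U^n;\Xi|D)\le n(\sigma+d)$, because $(M,G)$ is independent of $(U^n,D)$ and $(W,X^n)$ has $n(\sigma+d)$ bits. Hence
\begin{align*}
H(A,U_A|D)&\le H(A)+H(U_A|A,D,\Xi)+I(U^n;\Xi|A,D)\\
&\le2H(A)+cnd+n(\sigma+d)=O(n).\qedhere
\end{align*}
\end{proof}

\subsubsection{A limited relay offers few candidate keys}
The next lemma is the only place where the relay rate is used.

\begin{lem}\label{lem:pool}
The set $A$ of Lemma \ref{lem:unlock} has a subset $A^\circ$, determined by $(A,U^n)$, such that
\[
H(A^\circ|U^n)\le nd\log(N^2+1)\qquad\text{and}\qquad\E|A\setminus A^\circ|\le nd(\theta+2\alpha)+O(n/b).
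\]
\end{lem}

\begin{proof}
Put $\beta_{t,s}=\Pr\{(t,s)\in A\,|\,U^n\}$, and let $A^\circ$ consist of the pairs in $A$ with $\beta_{t,s}\ge N^{-2}$. In each slot the $\beta_{t,s}$ sum to at most 1, so at most $N^2$ of them pass this threshold. Given $U^n$, there are thus at most $N^2+1$ possibilities for $A^\circ$ in each slot. This proves the first claim.

Let $r=N/d$. Given $U^n$, draw $r$ independent copies $(S^{(\nu)},A^{(\nu)})$ from the conditional law of $(S,A)$, and let $\Phi$ collect all of them. Then $H(\Phi)=O(n)$. The union $\bar A=\bigcup_\nu A^{(\nu)}$ has at most $N$ elements for each $t$. The output $D^{(\nu)}=(S^{(\nu)},Z(S^{(\nu)}))$ is a function of $(\Phi,X_r^n)$, and $(U^n,A^{(\nu)},D^{(\nu)})$ has the same law as $(U^n,A,D)$. By (\ref{eq:count}), Lemma \ref{lem:unlock} and (\ref{eq:relay}),
\begin{align*}
b\,\E|\bar A|-O(n)\le H(U_{\bar A}|\Phi)&\le H(X_r^n)+\sum_{\nu=1}^rH\big(U_{A^{(\nu)}}\big|A^{(\nu)},D^{(\nu)}\big)\\
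&\le n\theta(N+1)b+O(n).
\end{align*}
On the other hand, for $\beta<N^{-2}$ we have $1-(1-\beta)^r\ge r\beta(1-r\beta)\ge r\beta(1-1/N)$. Therefore
\[
\E|\bar A|=\E\sum_{t,s}\big[1-(1-\beta_{t,s})^r\big]\ge\frac{N-1}{d}\,\E|A\setminus A^\circ|.
\]
The second claim follows, since $\theta(N+1)/(N-1)\le\theta+2/(N-1)\le\theta+2\alpha$.
\end{proof}

\subsubsection{The seeds can be exchanged}
We first treat one symbol. Unless a seed $S$ is chosen with much knowledge of $X$, the value $h_S(X)$ has nearly as much entropy as $h_{s'}(X)$ has for the best fixed seed $s'$.

\begin{lem}\label{lem:one}
For all large $b$, the following holds. Let $X\in\cU$, $S\in\cS$ and $\Theta$ have any joint law, and put $\Delta=\log\sigma-H(S|X,\Theta)$. Then for every $s'\in\cS$,
\[
H(h_{s'}(X)|\Theta)\le H(h_S(X)|S,\Theta)+b\Big(2\alpha+\frac{\Delta+1}{\lambda}\Big)+\log\sigma+1.
\]
\end{lem}

\begin{proof}
The bound is affine in $\Delta$, so it suffices to prove it for constant $\Theta$ and then average. Let $p$ be the law of $X$ and let $p_s$ be the law of $h_s(X)$. Put
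\[
w(x)=\max\{p(x),1/q\},\qquad\phi=\E\log\frac1{w(X)}.
\]
The probability mass function $(p_{s'}(z)+1/q)/2$ on $\F_2^b$ is at least $w(x)/2$ at $z=h_{s'}(x)$. Hence
\begin{equation}\label{eq:upper}
H(h_{s'}(X))\le\phi+1.
\end{equation}

Call $(x,s)$ \emph{bad} if $p_s(h_s(x))>q^{2\alpha}w(x)$. We first bound the mass of the bad pairs under the product of $p$ and the uniform law on $\cS$. For $i\ge0$, let $T_i=\{x:2^{-i-1}<p(x)\le2^{-i}\}$. Suppose that $p(T_i)\ge2q^{-\alpha}$, so that $|T_i|\ge2^{i+1}q^{-\alpha}$. A bad pair with $x\in T_i$ has $h_s(x)$ in the set
\[
\cZ_s=\big\{z:p_s(z)>q^{2\alpha}\max\{2^{-i-1},1/q\}\big\},
\]
whose size is at most $q^{-2\alpha}\min\{2^{i+1},q\}\le q^{-\alpha}\min\{|T_i|,q\}$. By Lemma \ref{lem:family}(b), these bad pairs have mass at most $\rho|T_i|2^{-i}\le2\rho\,p(T_i)$. The other sets $T_i$ with $i<(N+2)b$ have total mass at most $2(N+2)bq^{-\alpha}$. Those with $i\ge(N+2)b$ have total mass at most $|\cU|q^{-N-2}=1/q$. For large $b$ these two quantities sum to at most $\rho$. So the bad pairs have product mass at most $3\rho=2^{-\lambda}$.

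The divergence of the true law of $(X,S)$ from this product law is $\Delta$. Applying data processing to the indicator of the bad set, as in \cite{bassily}, gives
\[
\Pr\{(X,S)\text{ is bad}\}\le(\Delta+1)/\lambda.
\]
Finally, $\Pr\{h_s(X)=z\,|\,S=s\}\le p_s(z)/\Pr\{S=s\}$, and $\log(1/w)\le b$. Therefore
\[
H(h_S(X)|S)\ge\E\log\frac1{p_S(h_S(X))}-\log\sigma\ge\phi-2\alpha b-b\,\frac{\Delta+1}{\lambda}-\log\sigma.
\]
Together with (\ref{eq:upper}), this proves the lemma.
\end{proof}

\begin{lem}\label{lem:exchange}
Consider a link of degree $d$, with seed array $S$ and with the set $A^\circ$ of Lemma \ref{lem:pool}. Let $\Psi$ be conditionally independent of $(S,A^\circ)$ given $U^n$, and let $\Omega$ be a function of $(U^n,A^\circ,\Psi)$. Then for every fixed $\mathbf{s}\in\cS^{n\times d}$,
\[
H(Z(\mathbf{s})|\Omega)\le H(Z(S)|S,\Omega)+3\alpha ndb+O(n).
\]
\end{lem}

\begin{proof}
Number the slots $\ell=1,\ldots,nd$, and write $Z=Z(S)$ and $Z'=Z(\mathbf{s})$. We replace $Z'$ by $Z$ one slot at a time. Put
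\[
\eta_\ell=H(Z_{\le\ell},Z'_{>\ell}|S_{\le\ell},\Omega),\qquad\Theta_\ell=(\Omega,S_{<\ell},Z_{<\ell},Z'_{>\ell}).
\]
We must bound $\eta_0-\eta_{nd}$. By the chain rule,
\begin{align*}
\eta_{\ell-1}&=H(Z_{<\ell},Z'_{>\ell}|S_{<\ell},\Omega)+H(Z'_\ell|\Theta_\ell),\\
\eta_\ell&=H(Z_{<\ell},Z'_{>\ell}|S_{\le\ell},\Omega)+H(Z_\ell|S_\ell,\Theta_\ell).
\end{align*}
The first terms differ by at most $\log\sigma$. To the second terms we apply Lemma \ref{lem:one} with $X=X_{r,t}$, where $t$ is the time of slot $\ell$. This gives
\begin{equation}\label{eq:step}
\eta_{\ell-1}-\eta_\ell\le b\Big(2\alpha+\frac{\Delta_\ell+1}{\lambda}\Big)+2\log\sigma+1,\qquad\Delta_\ell=\log\sigma-H(S_\ell|X_{r,t},\Theta_\ell).
\end{equation}
The pair $(X_{r,t},\Theta_\ell)$ is a function of $(U^n,A^\circ,\Psi,S_{<\ell})$. Also $H(S|U^n)=nd\log(\sigma/d)$. Using the conditional independence of $\Psi$ and Lemma \ref{lem:pool}, we obtain
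\begin{align*}
\sum_\ell\Delta_\ell&\le nd\log\sigma-H(S|U^n,A^\circ,\Psi)=nd\log\sigma-H(S|U^n,A^\circ)\\
&\le nd\log d+H(A^\circ|U^n)\le nd\,(3\log N+1).
\end{align*}
By the choice of $\lambda$, it follows that $\sum_\ell(\Delta_\ell+1)/\lambda\le\alpha nd$. Summing (\ref{eq:step}) completes the proof.
\end{proof}

\subsubsection{Combining the bounds}
\begin{proof}[Proof of Theorem \ref{thm:main}, part (iv)]
Let $(R_i)\in\cC(\theta H_r)$. Only the links with $R_i/d_i>\theta$ contribute to the sum, and we may assume that there is at least one. Renumber these links $1,\ldots,J$ in order of increasing degree. Each ratio $d_{i+1}/d_i$ is then an integer and is at least $k$. Take a code with rates at least $R_i-\delta$, relay rate at most $\theta H_r+\delta$ and $P_e\le\delta$, where $\delta<1$.

For link $i$, let $S_i$ be the seed array and $A_i$ the set from Lemma \ref{lem:unlock}. For $i<J$, let $A_i^\circ$ be the subset from Lemma \ref{lem:pool}. For the last link, put $A_J^\circ=A_J$. The conclusions of these lemmas involve only the joint law of $(U^n,S_i,A_i)$ for one $i$ at a time. We may therefore redraw the pairs $(S_i,A_i)$ so that they are conditionally independent given $U^n$, keeping each of these joint laws.

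Let $\Omega_0$ be constant and let $\Omega_i=(\Omega_{i-1},A_i^\circ,U_{A_i^\circ})$. Define
\[
a_i=\frac{\E|A_i^\circ|}{nd_i},\qquad u_i=\frac{H(Z(S_i)|S_i,\Omega_{i-1})}{nd_ib},\qquad v_i=\frac{H(Z(S_i)|S_i,\Omega_i)}{nd_ib}.
\]
Clearly $u_1\le1$ and $v_J\ge0$.

First we compare $v_i$ with $u_i$. Since $d_1+\cdots+d_{i-1}\le2\alpha d_i$, we have $H(\Omega_{i-1})\le2\alpha nd_ib+O(n)$. By Lemma \ref{lem:unlock}, $H(U_{A_i^\circ}|A_i^\circ,S_i,Z(S_i))=O(n)$. Applying (\ref{eq:count}) with $\Phi=(A_i^\circ,S_i,\Omega_{i-1})$, we get
\begin{align*}
nd_ib\,(u_i-v_i)&\ge I\big(Z(S_i);U_{A_i^\circ}\big|A_i^\circ,S_i,\Omega_{i-1}\big)\\
&\ge H\big(U_{A_i^\circ}\big|A_i^\circ,S_i,\Omega_{i-1}\big)-O(n)\\
&\ge b\,\E|A_i^\circ|-2\alpha nd_ib-O(n).
\end{align*}
That is,
\begin{equation}\label{eq:down}
v_i\le u_i-a_i+2\alpha+O(1/b).
\end{equation}

Next we compare $u_{i+1}$ with $v_i$ for $i<J$. The array $S_{i+1}$ is independent of $(U^n,\Omega_i)$. Fix its value and cut it into $d_{i+1}/d_i$ arrays of size $n\times d_i$. Apply Lemma \ref{lem:exchange} for link $i$ to each of them, with $\Omega=\Omega_i$ and $\Psi=(A_1^\circ,\ldots,A_{i-1}^\circ)$. Subadditivity of entropy and averaging over $S_{i+1}$ give
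\begin{equation}\label{eq:up}
u_{i+1}\le v_i+3\alpha+O(1/b).
\end{equation}

Adding (\ref{eq:down}) and (\ref{eq:up}) over all $i$ yields $\sum_{i=1}^Ja_i\le1+5K\alpha+O(1/b)$. By Lemmas \ref{lem:unlock} and \ref{lem:pool},
\[
a_i\ge\frac{(1-\delta)(R_i-\delta)}{d_i}-\frac1n-3\alpha-\theta\,\mathbf{1}\{i<J\}-O(1/b).
\]
Letting $n\to\infty$ and $\delta\to0$, we conclude that
\[
\sum_{i=1}^J\Big(\frac{R_i}{d_i}-\theta\Big)\le1-\theta+8K\alpha+O(1/b).
\]
The constant in the last term depends only on $k$ and $K$. So we can fix $b$, once for all $\theta$ and all codes, to make this term at most $\alpha$. Since $9K\alpha\le\epsilon$, part (iv) follows.
\end{proof}

\subsection{Comparison with Schemes That Use Binning}
\begin{cor}\label{cor:exact}
For every $K\ge2$ and $\theta\in[0,1]$, the largest $\gamma$ such that $\gamma\,\cC\subseteq\cC(\theta H_r+C_{\max})$ for all $K$-user channels of the form (\ref{eq:model}) is $\theta+(1-\theta)/K$.
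\end{cor}

\begin{proof}
Theorem \ref{thm:inner} shows that this value works. On the channel of Theorem \ref{thm:main}, part (i) gives $\cC(\theta H_r+C_{\max})\subseteq\cC(\theta'H_r)$ with $\theta'=\min\{\theta+\epsilon,1\}$. Applying (iv) to the tuple $(\gamma d_1,\ldots,\gamma d_K)$ gives $K(\gamma-\theta')\le1-\theta'+\epsilon$. Now let $\epsilon\to0$.
\end{proof}

\begin{cor}\label{cor:L}
For every $L\ge1$ and $0<\epsilon<1$, there are an integer $k$ and a TWRC with an out-of-band relay such that $\cC=[0,1]\times[0,k]$, while every pair in $\cC(L(C_1+C_2))$ satisfies
\[
R_1+R_2/k\le1+\epsilon.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:main} with $K=2$ and with $\epsilon/(L+1)$ in place of $\epsilon$. Then use (\ref{eq:pentagon}) with $\theta=L\epsilon/(L+1)$.
\end{proof}

\begin{rem}
In \cite{zhongvu}, binning loses rate because the bin index is matched to the weaker downlink and is decoded first. Corollary \ref{cor:L} exhibits a loss that remains when both restrictions are lifted. The index may be far longer than either downlink can carry, and no user has to decode it. The corollary covers layered quantization, structured binning and any other relay operation whose indices have total rate at most $L(C_1+C_2)$.
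\end{rem}

\begin{rem}
The converse uses only two facts about the relay: $X_r^n$ is a function of $U^n$, and its entropy satisfies (\ref{eq:relay}). It therefore also holds for variable-length indices and for a relay that sees its observations noncausally.
\end{rem}

\subsection{Comparison with Compress-Forward without Binning and Noisy Network Coding}
The noisy network coding region for the TWRC \cite{nnc} consists of the pairs that satisfy
\begin{align}
R_1&\le I(X_1;Y_2,\hat Y_r|X_2,X_r),\nonumber\\
R_1&\le I(X_1,X_r;Y_2|X_2)-I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_2),\label{eq:nnc}
\end{align}
and the same bounds with the users interchanged, for some $p(x_1)p(x_2)p(x_r)p(\hat y_r|x_r,y_r)$. In the code of \cite{nnc}, the relay's codeword in each block is selected by a quantization index whose rate may be taken arbitrarily close to $I(\hat Y_r;Y_r|X_r)$. The region of compress-forward without binning \cite[Theorem 3]{zhongvu} has the same bounds and two further constraints, so it lies inside this region. Neither scheme bins, yet both are subject to the converse.

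\begin{cor}\label{cor:nnc}
On the TWRC constructed for Theorem \ref{thm:main}, whose capacity region is $[0,1]\times[0,k]$, every pair in the regions of compress-forward without binning and noisy network coding satisfies
\[
R_1+R_2/k\le1+2\epsilon.
\]
This remains true with coded time sharing, and when the schemes are applied to super-symbols of any length.
\end{cor}

\begin{proof}
If $R_1=0$, the claim follows from $R_2\le k$. Suppose that $R_1>0$. The output $Y_2$ consists of $\sigma$ masked bits, $b$ downlink bits, and vectors and seeds that are independent of the inputs and of $Y_r$. Hence $I(X_1,X_r;Y_2|X_2)\le b+\sigma$. Given $X_r$, only the masked bits depend on $Y_r$, so
\[
I(\hat Y_r;X_1,X_2,Y_2|X_r)\le I(Y_r;X_1,X_2,Y_2|X_r)\le\sigma.
\]
The right side of (\ref{eq:nnc}) is positive. Therefore
\[
I(\hat Y_r;Y_r|X_r)=I(\hat Y_r;Y_r|X_1,X_2,X_r,Y_2)+I(\hat Y_r;X_1,X_2,Y_2|X_r)\le b+2\sigma<2b.
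\]
So $(R_1,R_2)\in\cC(2b)$. Since $2b\le\epsilon H_r$, the claim follows from (\ref{eq:pentagon}) with $\theta=\epsilon$. With coded time sharing, the same bounds hold after conditioning on the time-sharing variable. With super-symbols of length $m$, they are multiplied by $m$, and the relay rate per channel use is still below $2b$.
\end{proof}

\begin{rem}
On this channel, leaving out the binning step does not help, because the quantizer has already discarded nearly all of the observation. Symbol-by-symbol forwarding has relay rate close to $H_r$ and escapes the bound. Thus the analog component that hybrid coding \cite{hybrid} adds to a relay can be worth a factor arbitrarily close to two, and no index of rate $L(C_1+C_2)$, with $L$ fixed, can replace it on all channels.
\end{rem}

\section{Conclusion}\label{sec:con}
We have found the worst-case cost of shortening the observation of an out-of-band relay with independent downlink noises. With one receiver, the relay can reduce its observation to the downlink capacity at no cost. In the two-way relay channel, keeping in addition a fraction $\theta$ of the observation guarantees a fraction $(1+\theta)/2$ of the capacity region, and no coding scheme can guarantee more. With $K$ users in a ring, the fraction is $\theta+(1-\theta)/K$. The channels that approach these limits have very large alphabets and depend on the desired accuracy. Our results do not determine the loss for the Gaussian TWRC, and they give no upper bound on it for a relay that shares its band with the users.

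\end{document}
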